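# Structure learning for count data when the Poisson conditionals are incompatible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of counts are often specified through one Poisson regression per variable. Unless the interactions are symmetric and non-positive, these regressions are not the conditionals of any joint distribution. Nguyen and Chiogna asked whether their algorithm, PC-LPGM, is then still consistent. We study independent draws from the stationary law of the Gibbs sampler defined by the regressions, and show that it is not. Nevertheless, more than the undirected graph can be learned. If the regressors are truncated at any finite level and the responses are left intact, the stationary law determines every regression function, and hence the directed graph. This holds for every such network, with arbitrary cycles and interactions of any sign, size and functional form. For bounded in-degree, an explicit estimator recovers the graph on $p$ nodes from $O(\kappa^{-2}\log p)$ observations, where $\kappa$ is the smallest edge strength. This rate is minimax optimal. Log-linear networks can be learned in time quadratic in $p$. We also give recovery results without any truncation.

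**Keywords:** Graphical models, Count data, Dependency networks, Structure learning, Instrumental variables.

## 1. Introduction

Genes activate and repress one another, often asymmetrically and through feedback loops. Sequencing experiments observe such systems as counts, once per unit. This calls for count models with unrestricted interactions, and for methods that learn them from few observations relative to the number of variables.

Allen and Liu (2013) and Hadiji et al. (2015) give each variable a Poisson regression on the others. These regressions generally admit no joint distribution (Besag, 1974). Existing theory restores one by altering the conditional laws (Kaiser and Cressie, 1997; Yang et al., 2013), which still forces symmetric interactions, or assumes an acyclic factorization (Park and Raskutti, 2015). Nguyen and Chiogna (2018) analyse PC-LPGM for truncated Poisson models under faithfulness, and leave consistency for unrestricted Poisson conditionals as an open problem.

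That problem needs a sampling distribution. We take the standard one for incompatible conditionals, the stationary law of the pseudo-Gibbs sampler (Heckerman et al., 2000). It has no closed form and need not be Markov with respect to the graph. Takabatake and Akaho (2026) show that such laws can approximate a target distribution, which is different from recovering the generating conditionals. Dettmer et al. (2016) infer asymmetric Ising couplings from stationary samples through mean-field expansions. Wittenstein et al. (2021) estimate reaction rates from balance equations, given partial knowledge of the network. For diffusions, Recke and Hansen (2026) prove generic identifiability of linear drifts under non-Gaussian noise. Schwank and Drton (2026a,b) identify nonlinear drifts on a known graph that is acyclic or, under a convexity condition, has no 2-cycles.

In this paper, we introduce an instrumental variable algorithm, IV-LPGM, which recovers an unknown directed graph at the optimal rate in $p$ and $\kappa$. Its guarantee is uniform over all networks with truncated regressors, bounded means and bounded in-degree. It needs no faithfulness, incoherence, genericity, weak dependence or interventions. We know of no earlier guarantee of this kind for cyclic count networks. The idea is that a count above the truncation level is informative about the Poisson mean that produced it, while its exact value has no effect on other nodes. From these counts we build functions of a variable that act like a randomized perturbation of it.

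Section 2 reviews the model, Section 3 describes the algorithm, and Section 4 proves the main result. Section 5 examines the role of truncation and treats the untruncated model. Section 6 shows that PC-LPGM is inconsistent and reduces the running time of IV-LPGM. Section 7 concludes.

## 2. A quick review on Poisson dependency networks

Let $V=\{1,\dots,p\}$ with $p\ge2$, let $\mathbb N=\{0,1,\dots\}$, and put $\varphi_k(z)=e^{-z}z^k/k!$. For bounded $f$ on $\mathbb N$, write $\tilde f(z)=\sum_k f(k)\varphi_k(z)$.

A *Poisson dependency network* is a family of functions $\lambda_s:\mathbb N^V\to(0,\infty)$, $s\in V$, where $\lambda_s$ does not depend on $x_s$. The coordinates on which it does depend form the parent set $\mathrm{pa}(s)$. The directed graph $G$ has an edge $t\to s$ when $t\in\mathrm{pa}(s)$. The *strength* of this edge is the supremum of $|\lambda_s(x)-\lambda_s(x')|$ over pairs $x,x'$ differing only in coordinate $t$. The main example is the log-linear network
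$$\lambda_s(x)=\exp\Big\{\theta_s+\sum_{t\ne s}\theta_{st}\min(x_t,R)\Big\},\qquad R\in\{1,2,\dots,\infty\}.\tag{1}$$
For $R=\infty$ this is the local Poisson graphical model of Allen and Liu.

A joint distribution with conditionals $\mathrm{Pois}(\lambda_s)$ would force
$$\lambda_s(x+e_t)/\lambda_s(x)=\lambda_t(x+e_s)/\lambda_t(x).$$
If the regressors are truncated at $R<\infty$, the right side equals one for $x_s\ge R$, and the left side does not depend on $x_s$. So no such network with an edge has a compatible joint distribution.

The *pseudo-Gibbs sampler* repeatedly picks $s$ uniformly from $V$ and redraws $x_s$ from $\mathrm{Pois}(\lambda_s(x))$. It is irreducible and aperiodic. When it is positive recurrent, it has a unique stationary law $\pi$, which has full support. Bounded means suffice for this, since the state $0$ is then reached in $p$ steps with probability bounded below. Whenever a compatible joint distribution exists, it equals $\pi$.

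We observe $n$ independent draws from $\pi$. We write $X$ for a further draw, $\lambda_s$ for $\lambda_s(X)$ inside expectations, and $\hat{\mathbb E},\hat{\mathbb P}$ for sample averages. Applying stationarity to a product of bounded functions $f_t$, $t\in A$, gives the *balance identity*
$$|A|\;\mathbb E\prod_{t\in A}f_t(X_t)=\sum_{t\in A}\mathbb E\Big[\tilde f_t(\lambda_t)\prod_{u\in A\setminus\{t\}}f_u(X_u)\Big].\tag{2}$$

For $R<\infty$, put $Y_t=\min(X_t,R)$, $\mathcal Y=\{0,\dots,R\}$ and $q(z)=\sum_{k\ge R}\varphi_k(z)$. Given $0<a<b$, let $\rho>0$ be the minimum of $\varphi_0,\dots,\varphi_{R-1},q$ over $[a,b]$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Suppose that every $\lambda_s$ is a function of $Y$ with values in $[a,b]$. Then $X$ can be coupled with a vector $\Lambda$ so that:*

1. *$\Lambda_t$ has the law of $\lambda_t(X)$;*
2. *given $(Y,\Lambda)$, the $X_t$ are independent, and $X_t$ is $\mathrm{Pois}(\Lambda_t)$ conditioned on $\min(X_t,R)=Y_t$.*

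*Moreover, $\mathbb P(Y_S=y)\ge\rho^{|S|}$ for all $S\subset V$ and $y\in\mathcal Y^S$.*

## 3. The IV-LPGM algorithm

The obstacle to using (2) is that it involves the unknown means of all nodes in $A$. We look for functions $f_t$ with $\tilde f_t(\lambda_t)\approx0$, so that only one unknown remains. Removing a nuisance in this way is akin to functional differencing (Bonhomme, 2012).

Fix a finite $R$, a bound $d\ge1$ on the in-degree, and an error level $\alpha\in(0,1)$. Put
$$K=(R+1)^d,\quad N=(2K+1)R,\quad m_0=(N+1)^{2d+1},\quad \delta=m_0\sqrt{\frac{\log(2m_0p^{2d+1}/\alpha)}{2n}}.$$

**Instruments.** Each $\lambda_t$ takes at most $K$ values. As in the method of moments for mixtures (Lindsay, 1989), we estimate a polynomial vanishing at these values. Let
$$\hat H_t(i,j)=(i+j)!\,\hat{\mathbb P}(X_t=i+j),\quad 0\le i,j\le K,\qquad \gamma=(2K)!\,\delta.$$
Let $\omega_t(z)$ be the polynomial whose coefficient vector minimizes $w^\top(\hat H_t+2\gamma I)w$ subject to $w_0=1$. If the matrix is not positive definite, take $\omega_t=1$. For $0\le c<R$, define
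$$\Omega_t=1-(1-\omega_t^2)^R,\qquad g_{t,c}(x)=\frac{x!}{c!}\,[z^x]\big(z^c\,\Omega_t(z)\big),\tag{3}$$
where $[z^x]$ extracts the coefficient of $z^x$.

**Local estimators.** Let $S\subset V\setminus\{s\}$. For $c\in\mathcal Y^S$, put
$$W_c=\prod_{t\in S:\,c_t<R}g_{t,c_t}(X_t),\qquad |c|=\#\{t\in S:c_t<R\}.$$
Form the square matrix and the vector
$$\hat M_S(c,y)=\hat{\mathbb E}\big[W_c\mathbf 1\{Y_S=y\}\big],\qquad \hat v_{s,S}(c)=(1+|c|)\,\hat{\mathbb E}\big[W_c\mathbf 1\{X_s=0\}\big].$$
Set $\hat\psi_{s,S}=\hat M_S^{-1}\hat v_{s,S}$, or zero if $\hat M_S$ is singular. This is an instrumental variable regression with discrete regressors (Newey and Powell, 2003). We regard $\hat\psi_{s,S}$ as a function on $\mathcal Y^V$ that depends only on $y_S$. Its target is $e^{-\lambda_s}$.

**Algorithm 1 (IV-LPGM).** The input is the sample, the constants $R,d,a,b,\alpha,\kappa$, and candidate sets $\mathcal C_s$, by default $V\setminus\{s\}$.

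1. Compute the instruments (3).
2. For each $s$, compute $\hat\psi_{s,S}$ for all $S\subset\mathcal C_s$ with $|S|\le2d$.
3. Among sets $S\subset \mathcal C_s$ with $|S|\le d$, choose $\hat S$ minimizing
$$D_s(S)=\max_{S'\subset\mathcal C_s,\ |S'|\le d}\|\hat\psi_{s,S\cup S'}-\hat\psi_{s,S}\|_\infty.$$
4. Clip $\hat\psi_{s,\hat S}$ to $[e^{-b},e^{-a}]$, and let $\hat\lambda_s$ be minus its logarithm.
5. Put $t\to s$ in $\hat G$ if its strength, computed from $\hat\lambda_s$, exceeds $\kappa/2$.

Step 3 is a neighbourhood search in the style of Bresler et al. (2013). The algorithm uses $O(np^{2d+1})$ arithmetic operations.

## 4. Statistical guarantees

### 4.1 Assumptions

**Assumption 4.1.** *Every $\lambda_s$ is a function of $Y$ with values in $[a,b]$, and $|\mathrm{pa}(s)|\le d$.*

**Assumption 4.2.** *Every edge has strength at least $\kappa$.*

Out-degrees are unrestricted. Any network (1) with finite $R$, in-degree at most $d$ and coefficients bounded by $B$ satisfies Assumption 4.1 with $b=1/a=e^{B(1+dR)}$.

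Constants $C,C_1,\delta_0$ depend only on $(R,d,a,b)$, and $O(\delta)$ denotes a quantity bounded by $C\delta$. Let $\mathcal E$ be the event that
$$|\hat{\mathbb E}F-\mathbb EF|\le\delta\|F\|_\infty$$
for every function $F$ of at most $2d+1$ of the variables $\min(X_t,N)$. There are at most $p^{2d+1}$ such sets of variables, each with at most $m_0$ cells. Hoeffding's inequality, applied to each cell with tolerance $\delta/m_0$, gives $\mathbb P(\mathcal E)\ge1-\alpha$.

Since $\mathcal E$ is uniform in $F$, it covers functions built from the sample. Below, $\mathbb E$ always integrates over $X$ with the instruments held fixed.

### 4.2 Convergence guarantees of local estimators

Throughout this subsection, Assumption 4.1 and the event $\mathcal E$ hold.

**Lemma 4.3.** *The function $g_{t,c}$ is bounded by $C$, vanishes for $x\ge N$, and equals $\mathbf 1\{x=c\}$ for $x<R$. Moreover,*
$$\tilde g_{t,c}=\varphi_c\,\Omega_t,\qquad \sup_{[a,b]}|\Omega_t|\le C,\qquad \mathbb E|\Omega_t(\lambda_t)|\le C\delta.$$

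*Proof.* Let $H_t$ be the population version of $\hat H_t$. By (2), $\mathbb P(X_t=k)=\mathbb E\varphi_k(\lambda_t)$. Identifying polynomials with their coefficient vectors, we get
$$w^\top H_tw=\mathbb E\big[e^{-\lambda_t}w(\lambda_t)^2\big].$$
The symmetric matrix $\hat H_t-H_t$ has absolute row sums at most $\gamma$. Hence
$$H_t+\gamma I\preceq\hat H_t+2\gamma I\preceq H_t+3\gamma I.$$
Let $w^*(z)=\prod_\ell(1-z/\ell)$, with $\ell$ ranging over the values of $\lambda_t$. It is feasible, it satisfies $w^{*\top}H_tw^*=0$, and $\|w^*\|_2\le(1+1/a)^K$. Comparing $\omega_t$ with $w^*$ gives
$$\mathbb E\big[e^{-\lambda_t}\omega_t(\lambda_t)^2\big]+\gamma\|\omega_t\|_2^2\le3\gamma(1+1/a)^{2K}.$$
So $\omega_t$ has bounded coefficients and $\mathbb E\,\omega_t(\lambda_t)^2\le C\delta$.

Since $\Omega_t=\omega_t^2\sum_{j<R}(1-\omega_t^2)^j$, we have $|\Omega_t|\le C\omega_t^2$ on $[a,b]$. This proves the bounds on $\Omega_t$. Also, $\Omega_t$ has bounded coefficients and degree at most $2KR$, and $\Omega_t-1$ is divisible by $z^R$. The claims about $g_{t,c}$ now follow from (3). ∎

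**Lemma 4.4.** *If $s\notin S$, $|S|\le2d$, $c\in\mathcal Y^S$ and $k\in\mathbb N$, then*
$$(1+|c|)\,\mathbb E\big[W_c\mathbf 1\{X_s=k\}\big]=\mathbb E\big[W_c\,\varphi_k(\lambda_s)\big]+O(\delta).\tag{4}$$

*Proof.* Apply (2) with $A=\{s\}\cup\{t:c_t<R\}$, $f_s=\mathbf 1\{\cdot=k\}$ and $f_t=g_{t,c_t}$. Each term with $t\ne s$ is at most $C\,\mathbb E|\Omega_t(\lambda_t)|$ in absolute value. ∎

Thus the instruments are valid. The next lemma shows that they are also informative, whatever the rest of the network does. It takes the place of a faithfulness or eigenvalue assumption. Let $M_S$ be $\hat M_S$ with $\mathbb E$ in place of $\hat{\mathbb E}$.

**Lemma 4.5.** *If $\delta\le\delta_0$ and $|S|\le2d$, then $M_S$ is invertible and $\|M_S^{-1}\|_\infty\le C$.*

*Proof.* Put $h_t=1-\sum_{c<R}g_{t,c}$. This function vanishes on $\{0,\dots,R-1\}$, and $\tilde h_t=1-(1-q)\Omega_t$. Define
$$M'(c,y)=\mathbb E\Big[W_c\prod_{t:\,c_t=R}h_t(X_t)\;\mathbf 1\{Y_S=y\}\Big].$$
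Expanding the product shows that $M'=UM_S$, where $U$ has entries in $\{0,\pm1\}$.

If $y_t<R$ and $y_t\ne c_t$, the factor belonging to node $t$ is zero. So $M'(c,y)=0$ unless $y_t\in\{c_t,R\}$ for every $t$. A non-zero entry off the diagonal therefore has $|y|<|c|$. Hence $M'$ is triangular when indices are ordered by $|\cdot|$.

On $\{Y_S=c\}$ we have $W_c=1$. Lemma 2.1(2) then gives
$$M'(c,c)=\mathbb E\Big[\mathbf 1\{Y_S=c\}\prod_{t:\,c_t=R}\frac{1-(1-q(\Lambda_t))\,\Omega_t(\Lambda_t)}{q(\Lambda_t)}\Big].$$
Here $\rho\le q(\Lambda_t)\le1$. By Lemmas 2.1(1) and 4.3, $|\Omega_t(\Lambda_t)|$ is bounded and has mean $O(\delta)$. Therefore
$$M'(c,c)\ge\mathbb P(Y_S=c)-C\delta\ge\rho^{2d}/2$$
when $\delta_0$ is small. A triangular matrix of bounded order, with bounded entries and diagonal bounded below, has a bounded inverse. Finally, $M_S^{-1}=(M')^{-1}U$. ∎

**Proposition 4.6.** *If $\delta\le\delta_0$, $\mathrm{pa}(s)\subset S\subset V\setminus\{s\}$ and $|S|\le2d$, then*
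$$\|\hat\psi_{s,S}-e^{-\lambda_s}\|_\infty\le C_1\delta.$$

*Proof.* View $\psi=e^{-\lambda_s}$ as a vector indexed by $\mathcal Y^S$. For $k=0$, the expectation on the right of (4) is $(M_S\psi)(c)$. On $\mathcal E$, every sample average in $\hat M_S$ and $\hat v_{s,S}$ has error $O(\delta)$. Hence $\hat v_{s,S}=\hat M_S\psi+O(\delta)$. After decreasing $\delta_0$, Lemma 4.5 gives $\|\hat M_S^{-1}\|_\infty\le C$. ∎

### 4.3 Consistency of the graph estimator

**Theorem 4.7.** *Under Assumption 4.1, with probability at least $1-\alpha$,*
$$\max_{s\in V}\|\hat\lambda_s-\lambda_s\|_\infty\le C\sqrt{\frac{\log(p/\alpha)}{n}}.$$
*If Assumption 4.2 also holds and $n\ge C\kappa^{-2}\log(p/\alpha)$, then $\hat G=G$ on the same event.*

*Proof.* Work on $\mathcal E$, and note that $\delta\le C\sqrt{\log(p/\alpha)/n}$. If $\delta>\delta_0$, the first claim is trivial because both functions take values in $[a,b]$.

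Otherwise, write $P=\mathrm{pa}(s)$. Proposition 4.6 gives $D_s(P)\le2C_1\delta$, so $D_s(\hat S)\le2C_1\delta$. Taking $S'=P$ in the definition of $D_s(\hat S)$,
$$\|\hat\psi_{s,\hat S}-e^{-\lambda_s}\|_\infty\le D_s(\hat S)+\|\hat\psi_{s,\hat S\cup P}-e^{-\lambda_s}\|_\infty\le3C_1\delta.$$
Clipping does not increase the error, and the logarithm multiplies it by at most $e^b$. This proves the first claim.

For the stated $n$, the error is below $\kappa/4$. Every estimated strength is then within less than $\kappa/2$ of the true one, so $\hat G=G$. ∎

**Corollary 4.8.** *Two Poisson dependency networks with regressors truncated at finite levels have the same stationary law only if they are equal.*

*Proof.* Both satisfy Assumption 4.1 with $d=p-1$ and some common $R,a,b$. The same estimator converges to both. ∎

The dependence on $\kappa$ and $p$ cannot be improved.

**Proposition 4.9.** *Let $p\ge3$ and $\kappa\le b-a$. If $n\le a\kappa^{-2}\{\tfrac12\log(p-1)-\log2\}$, then every graph estimator errs with probability at least $1/2$ on some log-linear network satisfying Assumptions 4.1 and 4.2.*

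*Proof.* For $t\ne1$, let $\pi_t$ be the stationary law when $\lambda_1=a(1+\kappa/a)^{y_t/R}$ and all other means equal $a$. Under $\pi_t$, the variables $X_2,\dots,X_p$ are independent $\mathrm{Pois}(a)$. Node 1 has no children, so conditioning on its last update shows that its law given the others is a mixture of Poisson laws with means in $[a,a+\kappa]$.

By convexity, $\mathrm{KL}(\pi_t\,\|\,\mathrm{Pois}(a)^{\otimes p})\le\kappa^2/a$. Fano's inequality bounds the average error over $t$ below by $1-(n\kappa^2/a+\log2)/\log(p-1)$. ∎

**Remark 4.10.** The proof of Theorem 4.7 for node $s$ uses only $\mathrm{pa}(s)\subset\mathcal C_s$ and the data on $\{s\}\cup\mathcal C_s$. So $\lambda_s$ is recovered even if any number of other nodes are hidden, provided that $s$ and its parents are observed.

## 5. On the model specification

### 5.1 About the choice of truncating only the regressors

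The counts above $R$ cannot be discarded. Take $p=2$ and $R=1$, and write $\sigma_t=2y_t-1$. For $|\epsilon|<1/2$, choose the means so that
$$q(\lambda_1)=\tfrac12+\epsilon\sigma_2,\qquad q(\lambda_2)=\tfrac12-\epsilon\sigma_1.$$
Start from the uniform law for $Y$. Updating node 1 or node 2 gives, respectively, the law $\frac14\pm\frac\epsilon2\sigma_1\sigma_2$. Their average is uniform, so $Y$ is uniform under $\pi$ for every $\epsilon$.

Truncated responses therefore cannot distinguish this 2-cycle from the empty graph. By Corollary 4.8, the untruncated counts can.

### 5.2 Untruncated Poisson conditional models

We now consider (1) with $R=\infty$, where the instruments of Section 3 no longer apply. First suppose that the interactions are non-positive but possibly asymmetric. The skeleton of $G$, that is, the graph with directions removed, can then be found without any conditioning sets.

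**Theorem 5.1.** *Let $R=\infty$, $a\le e^{\theta_s}\le b$ and $\theta_{st}\in\{0\}\cup[-B,-\beta]$, where $\beta>0$. Suppose that every node has at most $d$ parents and at most $d$ children. There is a constant $C'=C'(a,b,d,\beta,B)$ such that the skeleton can be recovered with probability at least $1-\alpha$ from $n\ge C'\log(p/\alpha)$ observations, in $O(np^2)$ operations. The test for the pair $\{s,t\}$ uses only the frequencies of the events $\{X_s=X_t=k\}$.*

The proof is in Appendix A. A direct edge contributes a term of order $e^{\theta_{st}k^2}$ to these probabilities, suitably rescaled. Indirect dependence contributes only mixtures of geometric sequences.

With interactions of both signs, a stationary law may fail to exist, or may have infinite means. Whenever it exists, we can still recover almost every network.

**Theorem 5.2.** *Let $R=\infty$. Let $\Theta_0$ be the set of parameters for which the sampler is positive recurrent, and the intercepts and non-zero interactions are linearly independent over $\mathbb Q$. Within $\Theta_0$, the univariate marginals of $\pi$ determine $\theta$.*

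*Consequently, for fixed $p$, one estimator has the following property. For every $G$ and Lebesgue-almost every positive recurrent $\theta$ with graph $G$, it almost surely equals $G$ for all large $n$.*

*Proof.* By (2), $\mathbb E\,u^{X_s}=\mathbb E\,e^{-(1-u)\lambda_s}$ for $u\in[0,1]$. By uniqueness of Laplace transforms, the law of $X_s$ determines that of $\log\lambda_s(X)$. As $\pi$ has full support, the atoms of the latter form the set
$$\Gamma_s=\theta_s+\sum_{t\in\mathrm{pa}(s)}\mathbb N\,\theta_{st},$$
and each atom has a unique representation of this form.

The intercept is the only $\xi\in\Gamma_s$ for which $\Gamma_s-\xi$ is closed under addition. Indeed, if $\xi=\theta_s+w$ has this property, then $-w$ and hence $-2w$ lie in $\Gamma_s-\xi$. So $\theta_s-w\in\Gamma_s$, which forces $w=0$. The non-zero $\theta_{st}$ are then the non-zero elements of $\Gamma_s-\theta_s$ that are not sums of two non-zero elements.

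For each such element, uniqueness of representation gives the law of the count multiplying it. This is the marginal law of the corresponding parent. Different nodes have different marginals, because their intercepts differ. So the parent is identified.

For the last claim, take a prior that mixes, over all graphs, Gaussian laws on the free coefficients, and condition it on $\Theta_0$. The set $\Theta_0$ and the map $\theta\mapsto\pi$ are Borel, since $\pi$ is the limit of the transition probabilities. Doob's theorem states that in an identifiable model the posterior is consistent for prior-almost every parameter (van der Vaart, 1998, Theorem 10.10). Apply it to the parameter $(\theta,G)$, and take the posterior mode of $G$. ∎

## 6. On the learning strategy

**Conditional independence testing.** PC-LPGM deletes an edge only when the Wald test for the corresponding coefficient fails to reject in some Poisson regression. We include an intercept in each regression.

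**Proposition 6.1.** *Let $R\in\{1,\dots,\infty\}$ and $p=3$, with $\lambda_2=1$ and $\lambda_1=\lambda_3=e^{-\epsilon\min(x_2,R)}$. For all small $\epsilon>0$ and any critical values of order $o(\sqrt n)$, PC-LPGM retains the false edge $\{1,3\}$ with probability tending to one. Also, $X_1$ and $X_3$ are dependent both marginally and given $X_2$.*

The proof is in Appendix A. The result covers fixed significance levels as well as the shrinking levels used by Nguyen and Chiogna. It does not conflict with their simulations, in which the data are sums of independent Poisson variables.

**Computational costs.** For log-linear networks, the instruments also reduce the search to a bounded number of candidates per node. The running time then has the same quadratic order in $p$ as that obtained by Bresler (2015) for Ising models.

**Theorem 6.2.** *Let a network (1) satisfy Assumptions 4.1 and 4.2 with $\kappa\le1$. There are constants $\eta,C>0$, depending only on $(R,d,a,b)$, with the following property. Put $\tau=\eta\kappa^K$ and*
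$$\mathcal C_s=\Big\{t\ne s:\ \max_{0\le k<K}\big|\hat{\mathbb E}[\mathbf 1\{X_s=k\}\,g_{t,0}(X_t)]\big|\ge\tau\Big\}.$$
*If $n\ge C\kappa^{-4K}\log(p/\alpha)$, then with probability at least $1-\alpha$, Algorithm 1 with these candidate sets returns $G$ in $O(np^2+np\kappa^{-4dK})$ operations.*

*Proof.* Work on $\mathcal E$ and write $g_t=g_{t,0}(X_t)$. The condition on $n$ makes $\delta$ smaller than any prescribed constant multiple of $\tau^2$.

*Every parent is retained.* Let $t\in\mathrm{pa}(s)$. The function $\lambda_s$ attains its maximum $\ell^*$ exactly on the event $D$ that $Y_u=R$ for parents with $\theta_{su}>0$ and $Y_u=0$ for parents with $\theta_{su}<0$. By Lemma 2.1, $\mathbb P(D)\ge\rho^d$.

If $\theta_{st}<0$, then $g_t=1$ on $D$. If $\theta_{st}>0$, then on $D$
$$\mathbb E[g_t\mid Y,\Lambda]=\varphi_0(\Lambda_t)\{\Omega_t(\Lambda_t)-1\}/q(\Lambda_t).$$
In both cases, $|\mathbb E[\mathbf 1_Dg_t]|\ge\rho^{d+1}-C\delta$.

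Assumption 4.2 gives $|\theta_{su}|\ge\kappa/(bR)$ for each parent $u$. So every other value of $\lambda_s$ is at most $\ell^*-a\kappa/(bR)$. Let $Q(z)=\sum_{k<K}Q_kz^k$ be the monic polynomial whose roots are those other values. Its coefficients are bounded, and $Q(\ell^*)\ge(a\kappa/(bR))^K$. By (4),
$$2\sum_{k<K}k!\,Q_k\,\mathbb E[\mathbf 1\{X_s=k\}g_t]=e^{-\ell^*}Q(\ell^*)\,\mathbb E[\mathbf 1_Dg_t]+O(\delta).$$
For $\eta$ small enough, some $k$ therefore satisfies $|\mathbb E[\mathbf 1\{X_s=k\}g_t]|\ge2\tau$. Hence $t\in\mathcal C_s$.

*Few nodes are retained.* For $t\ne u$, identity (2) and Lemma 4.3 give $\mathbb E[g_tg_u]=O(\delta)$. Fix $k$, and let $J$ be the set of nodes passing the threshold at $k$. Their population averages are at least $\tau/2$ in absolute value. With suitable signs, the Cauchy–Schwarz inequality gives
$$|J|^2\tau^2/4\le\mathbb E\Big(\sum_{t\in J}\pm g_t\Big)^2\le C|J|+C\delta|J|^2.$$
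Thus $|J|\le C\tau^{-2}$, and $|\mathcal C_s|\le C\kappa^{-2K}$.

Screening takes $O(np^2)$ operations, and the search at node $s$ takes $O(n(1+|\mathcal C_s|)^{2d})$. The proof of Theorem 4.7 applies because $\mathrm{pa}(s)\subset\mathcal C_s$. ∎

## 7. Conclusions

The absence of a compatible joint distribution defeats PC-LPGM, but it does not prevent structure learning. With regressors truncated at any finite level, the stationary law determines the entire directed network. For bounded means and in-degree, the network can be estimated at the optimal rate in $p$ and $\kappa$.

The results have three limitations. First, the constants are very large: the method relies on upper-tail counts, and our bound is doubly exponential in $d$. We make no claim about performance at moderate sample sizes. Second, nodes are assumed to be updated with equal probability. Third, for $R=\infty$ with positive interactions, we prove consistency only for almost every parameter, and without a rate. Identifiability at every parameter remains open in that case.

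## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Extend the sampler by recording in $\Lambda_t$ the mean used at the last update of node $t$. The pair $(Y,\Lambda)$ is then a finite Markov chain. Draw it from a stationary law, and draw $X$ given $(Y,\Lambda)$ as in (2) of the lemma.

An update of $s$ depends only on $Y$ and fresh randomness. It therefore leaves the conditional laws and conditional independence of the $X_t$, $t\ne s$, unchanged. The new $X_s$ has the required conditional law by construction. So the law of $(X,\Lambda)$ is stationary, and $X\sim\pi$ by uniqueness.

For bounded $f$, stationarity gives
$$\mathbb Ef(\Lambda_t)=p^{-1}\mathbb Ef(\lambda_t)+(1-p^{-1})\mathbb Ef(\Lambda_t),$$
which proves (1). Finally, the balance identity gives
$$|S|\,\mathbb P(Y_S=y)\ge\rho\sum_{t\in S}\mathbb P(Y_{S\setminus\{t\}}=y_{S\setminus\{t\}}),$$
and the last claim follows by induction on $|S|$. ∎

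### A.2 Proof of Theorem 5.1

All means are at most $b$. For $k\ge1$, put
$$w_{st}(k)=(k!)^2b^{-2k}\,\mathbb E[\varphi_k(\lambda_s)\mathbf 1\{X_t=k\}].$$
By (2),
$$u_{st}(k):=2(k!)^2b^{-2k}\,\mathbb P(X_s=X_t=k)=w_{st}(k)+w_{ts}(k).$$

*Step 1: two-sided bounds.* With $c_0=e^{-2(d+1)b}/(d+1)$, we claim that
$$c_0(a/b)^{2k}e^{\theta_{st}k^2}\le w_{st}(k)\le e^{\theta_{st}k^2}.\tag{5}$$
The upper bound follows from $\mathbb P(X_t=k)\le b^k/k!$ and from $\lambda_s\le be^{\theta_{st}k}$ on $\{X_t=k\}$.

For the lower bound, (2) and induction give $\mathbb P(X_A=0)\ge e^{-b|A|}$. Let $U=\mathrm{pa}(s)\setminus\{t\}$. Keeping only the term of node $t$ in (2),
$$(d+1)\,\mathbb P(X_t=k,X_U=0)\ge\varphi_k(e^{\theta_t})\,\mathbb P(X_{U\cup\mathrm{pa}(t)}=0)\ge e^{-(2d+1)b}a^k/k!.$$
On $\{X_t=k,X_U=0\}$ we have $\varphi_k(\lambda_s)\ge e^{-b}a^ke^{\theta_{st}k^2}/k!$. This proves (5).

*Step 2: absent edges.* Choose an integer $k_0\ge1$ with $d\{\exp(2be^{-\beta k_0})-1\}\le1/2$. If $\theta_{st}=0$, we claim that
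$$w_{st}(k)=\sum_i\nu_iz_i^{\,k-k_0}\quad(k\ge k_0),\qquad z_i\in(0,1],\quad\sum_i|\nu_i|\le2.\tag{6}$$

On bounded functions of $x_{V\setminus\{t\}}$, let $P_v^{(k)}$ be the update kernel of node $v$ with $x_t$ fixed at $k$. Put $L_k=\sum_{v\ne t}(P_v^{(k)}-I)$. This is a bounded Markov generator, so $(I-L_k)^{-1}$ is a Markov kernel. Stationarity, applied to $\mathbf 1\{x_t=k\}F(x_{V\setminus\{t\}})$, gives
$$\mathbb E[\mathbf 1\{X_t=k\}(I-L_k)F]=\mathbb E[\varphi_k(\lambda_t)F].$$
Since $\theta_{st}=0$, the function $F_k=e^{-\lambda_s}(\lambda_s/b)^k$ does not involve $x_t$. Taking $F=(I-L_k)^{-1}F_k$ yields
$$w_{st}(k)=\mathbb E\big[e^{-\lambda_t}(\lambda_t/b)^k\,(I-L_k)^{-1}F_k\big].\tag{7}$$

Only the kernels of the children of $t$ depend on $k$. Write $\Delta$ for the forward difference, so that $\tilde f(z)=\sum_jz^j\Delta^jf(0)/j!$. Applying this to each child gives
$$L_k=L_\infty+\sum_{v:\,\theta_{vt}<0}\ \sum_{j\ge1}e^{j\theta_{vt}k}A_{v,j}.$$
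Here $L_\infty$ is the generator in which children of $t$ are reset to zero when updated. The signed kernel $A_{v,j}$ does not depend on $k$, and its absolute row sums are at most $(2b)^j/j!$.

By the choice of $k_0$, the Neumann series around $(I-L_\infty)^{-1}$ converges absolutely for $k\ge k_0$. It has the form
$$(I-L_k)^{-1}=\sum_i\zeta_i^{\,k-k_0}A_i,\qquad\zeta_i\in(0,1],\quad\sum_i\|A_i\|_\infty\le2,$$
with $\zeta_i$ and the signed kernels $A_i$ independent of $k$. Substitute this into (7), and write the expectation and kernels as sums over states. Since $\lambda_s/b$ and $\lambda_t/b$ lie in $(0,1]$, we obtain (6).

*Step 3: the test.* Fix an integer $r\ge k_0$ with $\frac12c_0(a/b)^{6r}e^{\beta r^2}\ge63$. The Chebyshev polynomial $T_m$ satisfies
$$T_m(1-2z)=\sum_{j=0}^m\chi_{m,j}z^j,\qquad \chi_{m,j}=\frac{(-4)^j}{(2j)!}\prod_{i=0}^{j-1}(m^2-i^2).$$
Hence $|\chi_{m,j}|\le(2m)^{2j}/(2j)!$, and $\chi_{m,2}\ge m^4/2$ for $m\ge2$. Define
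$$\mathcal T_m(w)=\sum_{j=0}^m\chi_{m,j}\,w(r(j+1)).$$
For a sequence of the form (6),
$$|\mathcal T_m(w)|=\Big|\sum_i\nu_iz_i^{\,r-k_0}T_m(1-2z_i^r)\Big|\le2.$$
So $|\mathcal T_m(u_{st})|\le4$ for every $m$ when $s$ and $t$ are not adjacent.

Now let them be adjacent. Let $w$ be the sum of those among $w_{st},w_{ts}$ whose coefficient is negative, and let $\vartheta$ be the negative coefficient closest to zero. Put $\xi=e^{\vartheta r^2}$ and $m=\lceil\xi^{-3}\rceil$, so that $2\le m\le2\xi^{-3}$.

By (5), the term $j=2$ of $\mathcal T_m(w)$ is at least
$$\tfrac12c_0(a/b)^{6r}\xi^{-3}\ge63\,\xi^{-2}.$$
The absolute values of the other terms sum to at most
$$2\sum_{j\ne2}\frac{4^{2j}}{(2j)!}\,\xi^{(j-2)^2-3}\le2\cosh(4)\,\xi^{-2}\le55\,\xi^{-2}.$$
Thus $\mathcal T_m(w)\ge8$. The remaining sequence, if there is one, has the form (6). Hence $\mathcal T_m(u_{st})\ge6$.

This $m$ is at most $m_1=\lceil e^{3Br^2}\rceil$. Declare $s$ and $t$ adjacent when the sample version of $\max_{m\le m_1}|\mathcal T_m(u_{st})|$ exceeds 5. Each sample $\mathcal T_m$ is an average of independent variables bounded in terms of $(a,b,d,\beta,B)$. By Hoeffding's inequality and a union bound, all these averages have error below 1 with probability at least $1-\alpha$, once $n\ge C'\log(p/\alpha)$. ∎

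### A.3 Proof of Proposition 6.1

The means are bounded, so the counts have all exponential moments and (2) extends to linear functions. We have $X_2\sim\mathrm{Pois}(1)$. Put $L=e^{-\epsilon\min(X_2,R)}$ and $m=(L+\mathbb EL)/2$. Applying (2) to each pair of nodes gives
$$\mathbb E[X_1\mid X_2]=\mathbb E[X_3\mid X_2]=m,\qquad\operatorname{Cov}(X_1,X_3)=\operatorname{Cov}(L,m)=2\operatorname{Var}m>0.$$
Therefore $\mathbb E\operatorname{Cov}(X_1,X_3\mid X_2)=\operatorname{Var}m>0$, which proves both dependence claims.

Each population Poisson loss is strictly convex and coercive, since $\pi$ has full support. The fitted coefficients converge to its minimizer, and the observed information divided by $n$ has a positive definite limit. It therefore suffices to show that the relevant limiting coefficients are non-zero, for then the Wald statistics have exact order $\sqrt n$.

In the regression of $X_1$ on $X_3$, the limiting slope is non-zero because the covariance is. In the regression on $(X_2,X_3)$, the limiting coefficient of $X_3$ vanishes only if
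$$0=\mathbb E[(X_1-\mu)X_3]=2\operatorname{Var}m-\operatorname{Cov}(\mu,m),$$
where $\mu=e^{b_0+b_1X_2}$ solves $\mathbb E[(m-\mu)(1,X_2)]=0$.

The implicit function theorem gives $b_0,b_1=O(\epsilon)$. So, up to $O(\epsilon^2)$ in $L^2$, $\mu$ is the orthogonal projection of $m$ on the span of $1$ and $X_2$. Hence $\operatorname{Cov}(\mu,m)\le\operatorname{Var}m+O(\epsilon^3)$. Since $\operatorname{Var}m$ has exact order $\epsilon^2$, the displayed equality fails for small $\epsilon$. The two regressions of $X_3$ follow by symmetry. ∎
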